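# Exact Efficiency Bounds for Model-Based Offline Policy Evaluation with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive logging biases the plug-in (TMIS) estimate of a policy's value, and it does so through visitation counts that the analyst can see. We ask whether these counts can be used to correct the estimate when the logger is unknown. They cannot. On every tabular MDP, TMIS is locally asymptotically minimax, constant included, among all estimators computed from the transition counts. This holds for pointwise and uniform evaluation and for a general class of convex losses. We then evaluate the resulting efficiency bound by optimal stopping. With horizon $H$ and at least $N$ visits to each state-action pair at each step, its worst case is $(0.3738\ldots+o(1))\sqrt{H^3/N}$. Thus the factor $\sqrt H$ separating the known adaptive and non-adaptive bounds cannot be removed by any estimator built on the empirical model.

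## 1 Introduction

Offline Policy Evaluation (OPE) asks for the value $v^\pi$ of a target policy, given trajectories logged by other policies. Most tabular methods first reduce the data to a table of transition counts. With i.i.d. trajectories this costs nothing: the value of $\pi$ in the empirical model, known as the TMIS estimator, attains the Cramér–Rao bound (Jiang & Li, 2016; Yin & Wang, 2020).

Madhow, Qiao, Yin and Wang (2023) introduced Adaptive OPE (AOPE), in which each logging policy may depend on earlier trajectories. They picture one tape of i.i.d. transitions for each $k=(h,s,a)$. The logger controls only the *frontier*, the number $n_k$ of entries read from each tape. They bound the error of TMIS by $\widetilde O(\sum_k w_k/\sqrt{n_k})$, for weights $w_k$ defined below. If every $n_k\ge N$, this is $\widetilde O(\sqrt{H^3/N})$, against $\widetilde O(H/\sqrt N)$ for non-adaptive data. They leave the gap open. They also observe that truncating the tapes restores the better rate, and conjecture that discarding data is unnecessary.

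The tape picture suggests a further question. All of the bias enters through the frontier, and the frontier is part of the count table. *Can an estimator read the frontier and undo some of the bias? If not, what replaces the Cramér–Rao bound?*

In Section 3 we show that no function of the count table improves on the local worst-case risk of TMIS, even by a constant factor. We also show that, for every $\lambda\ge0$, the error of TMIS is governed by

$$\sum_k w_k\left(\frac{\lambda}{\sqrt{n_k}}+\frac{\beta_\lambda}{\sqrt N}\right),$$

where $\beta_\lambda$ is explicit, $\beta_0=0.5607\ldots$, and no $\beta_\lambda$ can be lowered.

### 1.1 Related Work

The closest work is Madhow et al. (2023), whose tape model and linearization we use. Their lower bound concerns loggers that fail to explore, while ours concern well-explored datasets.

In bandits, Shin et al. (2019a,b) study the sign and size of the bias of sample means, and Kaufmann & Koolen (2021) give confidence intervals for linear combinations of means. Existing corrections use the order of the observations (Deshpande et al., 2018), the propensities (Hadad et al., 2021), or the logging algorithm (Bowden & Trippa, 2017).

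Adaptivity is known to cost a dimension factor in regression with general covariates (Lattimore, 2023; see also Lin et al., 2023). Lee & Ma (2024) prove local minimax bounds, up to constants, for adaptive contextual bandit data. The preprint arXiv:2612.49703 studies what is lost by pooling an adaptive record, in a different model with support-constrained policies. We know of no earlier exact optimality theorem for the plug-in estimator under an unknown logger.

We borrow three classical ideas:

- Our optimality proof follows the Hunt–Stein invariance principle (Kiefer, 1957), in the local framework of Hájek (1972).
- Our stopping problem at $\lambda=0$ is the Brownian version of the $S_n/n$ problem of Chow & Robbins (1965), solved by Shepp (1969). His method extends to $\lambda>0$.
- Our worst-case computation uses a duality in the style of De Meyer (1998) and a discrete version of the parabolic martingale (Émery, 1989).

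### 1.2 Novel Contributions

Our main tool is a *mirror coupling*. From an arbitrary logger on an arbitrary MDP, we build two nearby instances that produce the same count table, although their values differ by twice the error of TMIS. Every error that a logger can force on TMIS can therefore be forced on its competitors. The logger need not stabilize or converge.

For the upper bound, we replace the union bound over frontiers by a sum of Snell envelopes, one for each tape. This supermartingale is valid under every logger. It removes the logarithm from the leading term and gives the best possible constant.

## 2 Preliminaries

### 2.1 Symbols, notation, and MDP basics

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state, and known rewards in $[-1,1]$. Each step ends with a transition.

A *tape* is a triple $k=(h,s,a)$ such that some policy reaches $s$ at step $h$. It holds i.i.d. draws from the next-state distribution $P_k$, and each visit reads the next entry. Sums and minima over $k$ range over tapes.

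For a target policy $\pi$, let $V_h$ be its value functions, with $V_{H+1}=0$, and let $d_k$ be its probability of visiting $k$. Set

$$\mathbb V_k=\mathrm{Var}_{s'\sim P_k}[V_{h+1}(s')],\qquad w_k=d_k\sqrt{\mathbb V_k}.$$

The law of total variance gives $\|w\|_2^2\le\sum_kd_k\mathbb V_k\le H^2$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $B$ for standard Brownian motion. Unlabelled norms are Euclidean.

### 2.2 Motivation and Problem Setup

A *logger* $\mathcal E$ is a possibly randomized rule that chooses the policy for each of $n$ episodes from the preceding trajectories. The *count table* records the number $n_{k,s'}$ of transitions from $k$ to $s'$. The frontier is $n_k=\sum_{s'}n_{k,s'}$.

For an exploration level $\bar d_m\in(0,1)$, put $N=\lceil n\bar d_m\rceil$. A dataset is *well explored* if $\min_kn_k\ge N$.

**Definition 2.1 (Count-based estimator).** An estimator is *count-based* if it is a possibly randomized function of the count table that does not depend on the logger.

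The class includes model-based estimators with any count-dependent shrinkage or penalty, and any method run on a shuffled buffer of transitions. Under every logger the likelihood is proportional to $\prod P_k(s')^{n_{k,s'}}$, so it also includes Bayes estimators for any prior on the MDP.

To compare estimators at a given kernel $P$, let $\Theta$ be the space of arrays $\theta$ such that each $\theta_k$ sums to zero and vanishes off the support of $P_k$. Define

$$\mathcal N_n(R)=\{P+\theta/\sqrt n:\ \theta\in\Theta,\ \|\theta\|\le R\}.$$

Let $\Pi$ be a finite set of target policies, and let $v(P)\in\mathbb R^\Pi$ list their values.

**Definition 2.2 (Local risk).** A *loss* is a continuous function $\ell(x,t)\ge0$ of an error $x\in\mathbb R^\Pi$ and a normalized frontier $t$, such that:

- $\ell(\cdot,t)$ is convex and even, and is bounded by a fixed polynomial in $\|x\|$;
- for some $d_0>0$, $\ell(x,t)=0$ whenever $\min_kt_k<d_0$.

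The *local risk* of an estimator $\tilde v$ is

$$\mathfrak R_n(\tilde v,R)=\sup_{P'\in\mathcal N_n(R),\ \mathcal E}\ \mathbb E\,\ell\big(\sqrt n\,(\tilde v-v(P')),\ (n_k/n)_k\big).$$

The second condition plays the role of an exploration assumption. After multiplication by a continuous cutoff in $t$, examples include squared error, the uniform error $\|x\|_\infty$ over all deterministic policies, and the excess $(|x|-g(t))_+$ over a continuous error bar $g$.

The supremum runs over all pairs of an MDP and a logger, as do the guarantees of Madhow et al. The logger may thus embody knowledge of the MDP that the analyst lacks.

### 2.3 The estimator

TMIS is $\hat v=v(\hat P)$, where $\hat P_k(s')=n_{k,s'}/n_k$. Its definition on unvisited tapes will not matter.

## 3 Theoretical Results

### Upper Bounds with Sharp Constants

Let $F=\Phi/\varphi$. For $\lambda\ge0$, let $\alpha_\lambda>\lambda$ be the unique solution of $F(\alpha)=(\alpha-\lambda)F'(\alpha)$, and set

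$$\beta_\lambda=2\varphi(\alpha_\lambda)-\lambda\,(1-\Phi(\alpha_\lambda)).$$

Here $\alpha_0=0.8399\ldots$ is Shepp's constant, and $\beta_0=0.5607\ldots$.

**Theorem 3.1 (Instance-dependent bound).** Fix an MDP, a target policy, a logger, $\lambda\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if the dataset is well explored then

$$|\hat v^\pi-v^\pi|\le\sum_kw_k\left(\frac{\lambda}{\sqrt{n_k}}+\frac{\beta_\lambda}{\sqrt N}\right)+2\|w\|_2\sqrt{\frac{\log(4/\delta)}N}+\frac{C(1+\lambda)H^3S\log(4HSA/\delta)}N,$$

where $C$ is an absolute constant.

The second term has the size of the non-adaptive error. The first dominates it when many tapes matter, that is, when $\|w\|_1\gg\|w\|_2$.

**Corollary 3.2 (Two choices of $\lambda$).** The first term in Theorem 3.1 is at most

- (a) $\frac23\beta_0\sqrt{H^3/N}=0.3738\ldots\sqrt{H^3/N}$ when $\lambda=0$;
- (b) $\big(1+\sqrt{\log(1/\bar d_m)}\big)\sum_kw_k/\sqrt{n_k}$ when $\lambda=\sqrt{\log(1/\bar d_m)}$.

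For comparison with (b), the proof of Theorem 3.3 in Madhow et al. gives the factor $\sqrt{2\log(4HSAn/\delta)}$.

### Lower Bounds for Count-Based Estimators

Our main theorem makes no assumption on the MDP or the target policies.

**Theorem 3.3 (TMIS is exactly minimax).** For every MDP, every finite $\Pi$ and every loss,

$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf_{\tilde v\text{ count-based}}\mathfrak R_n(\tilde v,R)\;=\;\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathfrak R_n(\hat v,R)\;<\;\infty.$$

It follows from the next result. A *run* of a random instance means that we first draw the instance and then collect $n$ episodes from it.

**Theorem 3.4 (Mirror coupling).** Fix an MDP and $d_0,\varepsilon>0$. There is $W<\infty$ such that the following holds for every $R$ and all large $n$.

For any $P'\in\mathcal N_n(R)$ and any logger $\mathcal E$, there are two random instances $(Q^\pm,\mathcal E^\pm)$ with $Q^\pm\in\mathcal N_n(R+W)$, and a coupling of their runs with a run of $(P',\mathcal E)$. Let $\hat P$ and $(n_k)$ come from the run of $(P',\mathcal E)$. Outside an event of probability $\varepsilon$, if $\min_kn_k\ge d_0n$, then:

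1. the runs of $(Q^+,\mathcal E^+)$ and $(Q^-,\mathcal E^-)$ have the same count table;
2. their common frontier $(n_k^*)$ satisfies $|n_k^*-n_k|\le\varepsilon n$ for all $k$;
3. $\big\|\tfrac12(Q^--Q^+)-(\hat P-P')\big\|\le\varepsilon/\sqrt n$.

The bound of Theorem 3.1 is attained when the logger has room to stop each tape separately.

**Assumption 3.5 (Room to stop).** At every $(h,s)$, the policy $\pi$ leaves some action unused. Every policy visits every reachable $(h,s)$ with probability at least $\kappa>0$.

This holds, for example, if $\pi$ is deterministic, $A\ge2$, and all transition probabilities are positive.

Call an error level *unavoidable* at $(P,\pi)$ if there is $R$ with the following property. For all large $n$ and every count-based $\tilde v$, there are $P'\in\mathcal N_n(R)$ and a logger such that, with probability at least $1/3$, the dataset is well explored and $|\tilde v-v^\pi(P')|$ is at least that level.

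**Theorem 3.6 (Instance-dependent lower bound).** For every $\lambda\ge0$ and $\eta>0$ there is $c(\lambda,\eta)>0$ such that, under Assumption 3.5 and for $\bar d_m\le c(\lambda,\eta)\kappa/A$, the error level

$$\sum_kw_k\left(\frac{\lambda}{\sqrt{n_k}}+\frac{\beta_\lambda-\eta}{\sqrt N}\right)-\frac{9\|w\|_2}{\sqrt N}$$

is unavoidable.

**Corollary 3.7 (Corollary 3.2 is sharp).** Fix $\eta\in(0,1)$. For all small enough $\bar d_m$ and then all large enough $H$, there is an instance with $S=A=2$ at which each of the following levels is unavoidable:

- (a) $(\frac23\beta_0-\eta)\sqrt{H^3/N}$;
- (b) $(1-\eta)\sqrt{\log(1/\bar d_m)}\,\sum_kw_k/\sqrt{n_k}$.

Both restrictions in Definition 2.1 are needed. An estimator that sees the order can keep the first $N$ entries of each tape and obtain $\widetilde O(H/\sqrt N)$. An estimator that knows the logger can do the same from the table: by sufficiency, it can resample an ordered dataset from the conditional law given the counts.

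### 3.1 Proof sketches

For Theorem 3.1, a logger that wishes to inflate one tape's sample mean faces an optimal stopping problem with value about $\beta_\lambda\sqrt{\mathbb V_k/N}$. The sum of the value processes is a supermartingale however the tapes are interleaved, and its predictable variation is at most $2\|w\|_2^2/N$ (Appendices B and C).

For Theorem 3.4, the new loggers run $\mathcal E$ on virtual tapes whose noise copies, or negates, the noise on the real tapes. Both then choose the same policies, while their empirical models err in opposite directions. Drawing the MDP from a wide prior hides this difference. A short final stage with a random policy makes the two integer tables exactly equal (Appendix D).

Theorem 3.6 then needs only a logger that is bad for TMIS (Appendix E).

## 4 Conclusion and Future Work

Under an unknown adaptive logger, TMIS makes asymptotically optimal use of the count table. The sum over tapes in the bound of Madhow et al. is real, as is the extra $\sqrt H$. Any estimator that reaches the non-adaptive rate needs information beyond the empirical model and its counts.

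Our lower bounds are asymptotic in $n$, and finite-sample versions would be useful. Theorem 3.3 identifies the optimal estimator on every MDP, but we evaluate its error only under Assumption 3.5 and up to $O(\|w\|_2/\sqrt N)$. When some tapes must be read in order to reach others, the stopping problems interact, and their joint value remains to be found.

# Appendix

## A Standard tools

**Lemma A.1 (Freedman, 1975).** Suppose a martingale starts at $0$, has increments at most $b$, and has total predictable variance at most $V$. With probability at least $1-e^{-x}$, its final value is at most $\sqrt{2Vx}+2bx/3$.

**Lemma A.2 (Skorokhod embedding; see Durrett, 2019).** A random walk with centered, bounded i.i.d. steps $\xi$ can be realized as $(B_{T_j})_{j\ge0}$. The $T_j$ are stopping times whose increments are i.i.d., with mean $\mathbb E\xi^2$ and second moment at most $4\mathbb E\xi^4$.

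**Lemma A.3 (Multinomial couplings).** Let $p$ be a probability vector with positive entries, and let $q,q'\to p$.

(a) As $b\to\infty$, for either sign, samples of size $b$ from $q$ and $q'$ can be coupled so that their centered count vectors satisfy $\mathbb E\|\Delta\mp\Delta'\|^2=o(b)$.

(b) Let $u,u'\to\infty$ with $u/u'\to1$. Let $X,X'$ be integer translates of $\mathrm{Mult}(u,q)$ and $\mathrm{Mult}(u',q')$ with the same coordinate sum. Then

$$\mathrm{TV}(X,X')\le C_p\|\mathbb EX-\mathbb EX'\|/\sqrt u+o(1).$$

*Proof.* (a) Both $\Delta/\sqrt b$ and $\pm\Delta'/\sqrt b$ converge to the same centered Gaussian, in law and in second moment. They therefore converge in quadratic Wasserstein distance. Couple the counts optimally and order each sample uniformly at random. The coupling solves a finite linear program, so it can be chosen measurably in $(q,q')$.

(b) Drop one coordinate. By the multinomial local limit theorem, each vector is within $o(1)$ in total variation of a rounded Gaussian with the same mean and covariance. Both covariances, divided by $u$, tend to the same nonsingular matrix. The two Gaussians therefore satisfy the stated bound. ∎

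## B The stopping problem on one tape

By time inversion and Doob's inequality, $B^*=\sup_{t\ge1}|B_t|/t$ has $L^2$ norm at most $2$.

**Lemma B.1.** Over finite stopping times $\tau\ge1$,

$$\sup_\tau\ \mathbb E\big[B_\tau/\tau-\lambda/\sqrt\tau\big]=\beta_\lambda.$$

The supremum is attained at $\tau^*=\inf\{t\ge1:B_t\ge\alpha_\lambda\sqrt t\}$.

*Proof.* The function $F(z)=\int_0^\infty e^{uz-u^2/2}\,du$ is positive, increasing and strictly convex. It satisfies $F'=1+zF$ and $F''=F+zF'$. The function $(z-\lambda)F'(z)-F(z)$ increases on $[\lambda,\infty)$ from a negative value to $\infty$, so $\alpha=\alpha_\lambda$ is well defined. Put

$$f(z)=\begin{cases}F(z)/F'(\alpha),&z\le\alpha,\\ z-\lambda,&z\ge\alpha.\end{cases}$$

Then $f$ is positive, $C^1$ and piecewise $C^2$. By convexity, $f(z)\ge z-\lambda$.

By Itô's formula, $t^{-1/2}f(B_t/\sqrt t)$ has drift $\frac12t^{-3/2}(f''-zf'-f)$, evaluated at $z=B_t/\sqrt t$. This is zero for $z<\alpha$ and negative for $z>\alpha$. The process is thus a nonnegative supermartingale dominating the payoff, and the supremum is at most $\mathbb Ef(B_1)$.

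The time $\tau^*$ is finite by the law of the iterated logarithm. On $\{\tau^*>1\}$ the process is a bounded martingale until $\tau^*$, and at $\tau^*$ it equals the payoff. So equality holds.

Finally, $\int_{-\infty}^\alpha\Phi=\alpha\Phi(\alpha)+\varphi(\alpha)=\varphi(\alpha)F'(\alpha)$. Hence

$$\mathbb Ef(B_1)=\varphi(\alpha)+\int_\alpha^\infty(z-\lambda)\varphi(z)\,dz=\beta_\lambda.\qquad∎$$

**Lemma B.2.** Let $\Sigma_j$ be a random walk with centered i.i.d. steps of variance $\mathbb V$, bounded in absolute value by $L$. Every bounded stopping time $\tau\ge N$ satisfies

$$\mathbb E\big[\Sigma_\tau/\tau-\lambda\sqrt{\mathbb V/\tau}\big]\le\beta_\lambda\sqrt{\mathbb V/N}+4(2+\lambda)L/N.$$

*Proof.* The case $\mathbb V=0$ is trivial, so by scaling take $\mathbb V=1$. Write $\Sigma_j=B_{T_j}$ using Lemma A.2, and let $D=\sup_{j\ge N}|T_j/j-1|$. Doob's inequality for the reverse martingale $T_j/j$ gives $\|D\|_{L^2}\le4L/\sqrt N$.

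The time $\rho=\max(T_\tau,N)$ is a Brownian stopping time. Either $\rho=T_\tau$ or $T_\tau<\rho\le\tau$, so $|\rho/\tau-1|\le D$. Since $\tau$ is known at time $T_\tau$, we have $\mathbb E[\Sigma_\tau/\tau]=\mathbb E[B_\rho/\tau]$. Moreover,

$$\left|\frac{B_\rho}\tau-\frac{B_\rho}\rho\right|\le D\sup_{t\ge N}\frac{|B_t|}t,\qquad\left|\frac1{\sqrt\tau}-\frac1{\sqrt\rho}\right|\le\frac D{\sqrt N}.$$

Replacing $\tau$ by $\rho$ therefore costs at most $(2+\lambda)\|D\|_{L^2}/\sqrt N$ in expectation. Lemma B.1 and Brownian scaling finish the proof. ∎

## C Proof of the upper bounds

### C.1 Proof of Theorem 3.1

To an entry $s'$ of tape $k$ attach $\xi=V_{h+1}(s')-P_k^\top V_{h+1}$. Let $\Sigma_{k,j}$ be the sum of the first $j$ such variables. They are centered, have variance $\mathbb V_k$, and lie in an interval of length $2H$.

**Linearization.** Let $\epsilon=\max_k\|\hat P_k-P_k\|_1$. The simulation lemma gives

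$$\hat v^\pi-v^\pi=\sum_kd_k(\hat P_k-P_k)^\top\hat V_{h+1},$$

and likewise $|\hat V_h-V_h|\le H^2\epsilon$ at reachable states. Since $\sum_kd_k=H$,

$$\Big|\hat v^\pi-v^\pi-\sum_kd_k\frac{\Sigma_{k,n_k}}{n_k}\Big|\le H^3\epsilon^2.\tag{1}$$

Fix a tape and $y\in\{\pm1\}^S$, and let $X_j$ be the centered sum of $y(s')$ over the first $j$ entries. By Hoeffding's lemma, $\exp(xX_j-jx^2/2)$ is a supermartingale. Ville's inequality gives $\Pr(\exists j\ge N:X_j\ge jx)\le e^{-Nx^2/2}$. Take a union bound over tapes and $y$. With probability at least $1-\delta/2$, a well-explored dataset then has $\epsilon^2\le CS\log(4HSA/\delta)/N$.

**Snell envelopes.** Let $g_{k,j}(x)=x/j-\lambda\sqrt{\mathbb V_k/j}$. Define $U_{k,n}=g_{k,n}$ and

$$U_{k,j}(x)=\begin{cases}\max\{g_{k,j}(x),\ \mathbb EU_{k,j+1}(x+\xi)\},&N\le j<n,\\ \mathbb EU_{k,j+1}(x+\xi),&0\le j<N.\end{cases}$$

By backward induction, $U_{k,j}$ is Lipschitz with constant $1/\max(j,N)$. Also, $U_{k,0}(0)$ is the optimal value over stopping times in $[N,n]$.

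Reveal the transitions in the order in which they were logged, and track

$$\Psi=\sum_kd_kU_{k,j_k}(\Sigma_{k,j_k}),$$

where $j_k$ is the current position on tape $k$. By Lemma B.2, initially $\Psi\le\beta_\lambda\|w\|_1/\sqrt N+8(2+\lambda)H^2/N$.

When entry $j$ of tape $k$ is read, with current sum $x$, the potential $\Psi$ increases by at most

$$d_k\big[U_{k,j}(x+\xi)-\mathbb EU_{k,j}(x+\xi)\big].$$

This is a martingale difference. By the Lipschitz bound, its size is at most $2H/N$ and its conditional variance is at most $w_k^2/\max(j,N)^2$. Each entry is read at most once, so the total predictable variance is at most $2\|w\|_2^2/N$.

Lemma A.1 shows that, with probability at least $1-\delta/4$, the total increase of $\Psi$ is at most

$$2\|w\|_2\sqrt{\log(4/\delta)/N}+2H\log(4/\delta)/N.$$

On a well-explored dataset, the final value of $\Psi$ is at least $\sum_kd_k\Sigma_{k,n_k}/n_k-\lambda\sum_kw_k/\sqrt{n_k}$. Repeat the argument with $-\xi$ and combine with (1). ∎

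### C.2 Proof of Corollary 3.2

(a) Along a trajectory of $\pi$, let $\zeta_h$ be the variable $\xi$ at step $h$ divided by its conditional standard deviation, or $0$ if that vanishes. The $\zeta_h$ are martingale differences with variance at most $1$. Writing $r_j$ for the reward at step $j$,

$$\sum_{s,a}w_{h,s,a}=\mathbb E[\zeta_hV_{h+1}(s_{h+1})]=\mathbb E\Big[\zeta_h\sum_{j>h}r_j\Big].$$

Summing over $h$ and using $|r_j|\le1$ gives

$$\|w\|_1=\sum_{j=1}^H\mathbb E\Big[r_j\sum_{h<j}\zeta_h\Big]\le\sum_{i=1}^{H-1}\sqrt i\le\tfrac23H^{3/2}.\tag{2}$$

(b) Since $\alpha_\lambda>\lambda$, we have $\beta_\lambda\le2\varphi(\lambda)\le\sqrt{\bar d_m}$. Hence $\beta_\lambda/\sqrt N\le1/\sqrt n\le1/\sqrt{n_k}$. ∎

## D Proof of exact optimality

### D.1 Proof of Theorem 3.4

Constants $C$ depend only on the MDP and $d_0$. Fix $W$ and $\gamma<\min(d_0,1)/4$, to be chosen at the end. Asymptotic notation refers to $n\to\infty$ with $R,W,\gamma$ fixed, and is uniform over the kernels and loggers involved. Put

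$$m_1=\lceil n^{2/3}\rceil,\qquad m_3=\lceil\gamma n\rceil,\qquad m_2=n-m_1-m_3,\qquad b=\lceil n^{1/3}\rceil.$$

**Step 1: a logger for each kernel and sign.** Fix $Q\in\mathcal N_n(R+W)$ and a sign. Cut each real tape, which has law $Q_k$, into blocks of length $b$. Independently attach to each block a *virtual* block with law $(P'_k)^{\otimes b}$, using Lemma A.3(a) with the chosen sign. A logger can sample a virtual block as soon as it has read the real one.

The virtual tapes are independent i.i.d. tapes for $P'$. Let $\omega$ be the $n$-episode run of $\mathcal E$ on them, using independent randomness for policies and actions. Let $\mu^1,\dots,\mu^n$ be its policies. Whatever $Q$ and the sign, $\omega$ has exactly the law of a run of $(P',\mathcal E)$.

The new logger has three stages.

1. It plays the uniform policy for $m_1$ episodes.
2. It plays $\mu^1,\dots,\mu^{m_2}$. If computing some $\mu^i$ requires a virtual block that is not yet available, it *stalls* and plays uniformly for the rest of the stage.
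3. It draws a policy by choosing each $\mu_h(\cdot|s)$ independently and uniformly from the simplex, and plays it for $m_3$ episodes.

**Step 2: the real run tracks the virtual run.** Apply Azuma's maximal inequality to each run in its own filtration. In both runs, each count stays within $O_P(\sqrt n)$ of the sum of the visitation probabilities of the policies played. For any one policy, these probabilities under $Q$ and $P'$ differ by $O(n^{-1/2})$.

Consequently, uniformly in $i$ up to a stall, the real count of $k$ after $m_1+i$ episodes exceeds its virtual count after $i$ episodes by

$$m_1d_k^{\rm unif}+O_P(\sqrt n),$$

where $d_k^{\rm unif}>0$ is the visitation probability of the uniform policy. This lead is much larger than $b$. Hence a stall has probability $o(1)$.

Let $\tilde\Delta_k(j)$ and $\Delta_k(j)$ be the centered count vectors of the first $j$ real and virtual entries. Use Doob's inequality at block ends and the bound $O(b)$ within blocks. This gives

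$$\max_{j\le n}\|\tilde\Delta_k(j)\mp\Delta_k(j)\|=o_P(\sqrt n).$$

By Hoeffding's inequality and a union bound, $\|\Delta_k(j)-\Delta_k(j')\|=o_P(\sqrt n)$ uniformly over $j,j'\le n$ with $|j-j'|\le n^{3/4}$.

Let $\nu_k$ be the virtual count after $m_2$ episodes. Let $a_k$ and $\mathbf a_k$ be the real count and the real vector of next-state counts after stage 2. We have shown that

$$a_k=\nu_k+O_P(n^{2/3}),\qquad\mathbf a_k=a_kQ_k\pm\Delta_k(\nu_k)+o_P(\sqrt n).\tag{3}$$

In particular, with probability $1-o(1)$, every final real count is within $2\gamma n$ of the corresponding count $n_k$ of $\omega$.

**Step 3: coupling the kernels.** For each sign, define the random instance by taking $Q^\pm=P'+\theta^\pm/\sqrt n$, with $\theta^\pm$ uniform on the ball of radius $W$ in $\Theta$, together with the logger of Step 1. For either sign, $\omega$ is independent of $\theta^\pm$.

Draw a single $\omega$. It serves as the run of $(P',\mathcal E)$ and as the virtual run for both signs. Let $G=\{\min_kn_k\ge d_0n\}$. On $G$ we have $\nu_k\ge d_0n/2$, and we set

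$$e_k=\sqrt n\,\Delta_k(\nu_k)/\nu_k.$$

Off $G$, set $e=0$. Then $e\in\Theta$, and $\mathbb E\|e\|\le C$ by Doob's inequality.

The last $m_1+m_3\le2\gamma n$ virtual episodes change each count by at most $2\gamma n$. They change each centered count vector by a martingale increment of $L^2$ norm at most $\sqrt{2\gamma n}$. Thus

$$\mathbb E\big[\|e-\sqrt n(\hat P-P')\|\,\mathbf 1_G\big]\le C\sqrt\gamma.\tag{4}$$

The uniform law on the ball is within total variation $C\|e\|/W$ of its translate by $2e$. Given $\omega$, we can therefore draw $\theta^+$ and $\theta^-$, each uniform, so that with overall probability at least $1-C/W$,

$$\theta^-=\theta^++2e.\tag{5}$$

Now draw stages 1 and 2 of each real run from their conditional law given $(\omega,\theta^\pm)$. Each has the correct marginal law, and (3) holds for both signs.

**Step 4: making the tables equal.** Given the kernel, stage 3 is independent of the earlier real episodes, so we may generate it afresh. Its counts can be generated one layer $h$ at a time:

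- Given the number of stage-3 arrivals at $(h,s)$, the action counts $(u_{h,s,a})_a$ are uniform over nonnegative integer vectors with that sum. This is the Dirichlet-multinomial law with all parameters equal to $1$.
- Given $u_k$, the next-state counts are $\mathrm{Mult}(u_k,Q_k)$.

The random policy almost surely gives every action positive probability, so $n/u_k^\pm=O_P(1)$.

Work on $G$ and the event (5). Suppose the total arrivals at each $(h,s)$, over all three stages, agree in the two runs. This is true for $h=1$.

*Actions.* At $(h,s)$, the vector of total action counts is uniform over the integer vectors that dominate $(a^\pm_{h,s,a})_a$ and have the common sum. These two discrete simplices have side of order $n$ in probability, and by (3) their corners differ by $O_P(n^{2/3})$. Their intersection is therefore a $1-o_P(1)$ fraction of each. Except with probability $o(1)$, we can couple them so that

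$$a_k^++u_k^+=a_k^-+u_k^-=:n_k^*.$$

*Transitions.* The total next-state vectors of tape $k$ are $\mathbf a_k^\pm+\mathrm{Mult}(u_k^\pm,Q_k^\pm)$, and both sum to $n_k^*$. By (3), their conditional means are

$$n_k^*Q_k^\pm\pm\nu_ke_k/\sqrt n+o_P(\sqrt n).$$

By (5), the difference of the means is

$$-2(n_k^*-\nu_k)e_k/\sqrt n+o_P(\sqrt n)=-2u_k^+e_k/\sqrt n+o_P(\sqrt n).$$

We have $u_k^+\le m_3$ and $u_k^+/u_k^-\to1$ in probability. Lemma A.3(b) thus couples the two vectors to be equal, with conditional failure probability at most $C\sqrt\gamma\,\|e_k\|+o_P(1)$.

When these couplings succeed, the tables agree at layer $h$, and so do the arrivals at layer $h+1$. After any failure, finish the two runs independently. By induction, the probability that $G$ holds but either (5) fails or the tables differ is at most

$$C/W+C\sqrt\gamma+o(1).$$

**Conclusion.** Take $W$ large and $\gamma$ small. Claim 1 follows from Step 4, claim 2 from Step 2, and claim 3 from (4), (5) and Markov's inequality. ∎

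### D.2 Proof of Theorem 3.3

TMIS is count-based, so only one inequality needs proof. Fix $R$, $P'\in\mathcal N_n(R)$ and a logger. Put

$$Z=\sqrt n(\hat P-P'),\qquad X=\sqrt n(\hat v-v(P')),\qquad t=(n_k/n)_k.$$

The loss vanishes off $G=\{\min_k n_k\ge d_0n\}$. On $G$, the maximal form of Hoeffding's inequality bounds all moments of $\|Z\|$, uniformly in $n$, $P'$ and the logger. The map $v$ is polynomial, so $\|X\|\le C\|Z\|$. Hence the variables $\ell(X,t)$ are uniformly integrable, and the risk of TMIS is finite.

Apply Theorem 3.4, and run a count-based $\tilde v$ on both new runs with the same random seed. Let $X^\pm=\sqrt n(\tilde v-v(Q^\pm))$ be its errors. When claims 1–3 hold, the two outputs coincide. If also $\|Z\|\le L$, a Taylor expansion at $P$ gives

$$\tfrac12(X^+-X^-)=\tfrac{\sqrt n}2\big(v(Q^-)-v(Q^+)\big)=X+O(\varepsilon)+o(1).$$

The constant in $O(\varepsilon)$ depends only on the MDP and $\Pi$. With $t^*=(n_k^*/n)_k$, convexity and evenness give

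$$\tfrac12\ell(X^+,t^*)+\tfrac12\ell(X^-,t^*)\ge\ell\big(\tfrac12(X^+-X^-),t^*\big).$$

Given $\varepsilon'>0$, first choose $L$ large, using uniform integrability. Then choose $\varepsilon$ small, using uniform integrability and the uniform continuity of $\ell$ on compact sets. Since $\ell\ge0$, for large $n$ the average risk of $\tilde v$ over the two random instances is at least $\mathbb E\ell(X,t)-\varepsilon'$.

That average is at most $\mathfrak R_n(\tilde v,R+W)$. Taking the supremum over $P'$ and the logger,

$$\mathfrak R_n(\tilde v,R+W)\ge\mathfrak R_n(\hat v,R)-\varepsilon'$$

for all large $n$ and every count-based $\tilde v$. Let $n\to\infty$, then $R\to\infty$, then $\varepsilon'\to0$. ∎

## E Proof of the explicit lower bounds

We use two Brownian stopping rules, with $1<t_0<\Gamma$ and $x>0$:

- (I) $\tau=\min\big(\Gamma,\ \inf\{t\ge t_0:B_t\ge\alpha_\lambda\sqrt t\}\big)$;
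- (II) $\tau=t_0$ if $B_{t_0}\ge x\sqrt{t_0}$, and $\tau=\Gamma$ otherwise.

**Lemma E.1.** Let $\tau$ be either rule, and let $Y=B_\tau/\tau-\lambda/\sqrt\tau$. Under Assumption 3.5, if $\bar d_m\le\kappa/(3A\Gamma)$, the level

$$\lambda\sum_k\frac{w_k}{\sqrt{n_k}}+\frac{\|w\|_1\,\mathbb EY-3\|w\|_2\|Y\|_{L^2}}{\sqrt N}$$

is unavoidable.

*Proof.* We first build a logger that is bad for TMIS at $P$. At each $(h,s)$, reserve an action that $\pi$ does not use. Play the other actions in turn, each until its tape is stopped, and then play the reserved action.

A tape with $w_k>0$ is stopped by applying the rule to $\Sigma_{k,j}/\sqrt{N\mathbb V_k}$ at times $t=j/N$, rounding $t_0N$ and $\Gamma N$ up. The other unreserved tapes are stopped after $\lceil\Gamma N\rceil$ entries.

By Azuma's inequality, with probability $1-o(1)$ every reachable $(h,s)$ is visited at least $\kappa n/2\ge A\lceil\Gamma N\rceil$ times. All rules then finish, and $\min_kn_k\ge t_0N$. This settles the case $w=0$, so assume $w\ne0$.

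Both rules are almost surely continuous functions of the Brownian path. Donsker's theorem and (1) give

$$\sqrt N\Big(\hat v^\pi-v^\pi-\lambda\sum_k\frac{w_k}{\sqrt{n_k}}\Big)\ \Rightarrow\ \sum_kw_kY_k,$$

where the $Y_k$ are independent copies of $Y$. By Chebyshev's inequality, the limit exceeds $\|w\|_1\mathbb EY-\frac52\|w\|_2\|Y\|_{L^2}$ with probability at least $0.84$.

Apply Theorem 3.4 with $P'=P$, $d_0=\bar d_m$ and $\varepsilon$ small. The slack in $t_0>1$ and in $\frac52<3$ absorbs its error terms. For large $n$, the following all hold with probability at least $0.8$:

- the two new runs have the same count table;
- that table is well explored;
- $\frac12|v^\pi(Q^-)-v^\pi(Q^+)|$ is at least the stated level, evaluated at their common frontier.

On this event a count-based estimator errs by that level in at least one of the two runs. For one sign this has probability at least $0.4$. Averaging over $\theta^\pm$ yields a single instance with probability at least $1/3$. ∎

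By Step 2 of Appendix D.1, the loggers obtained here produce well-explored datasets with probability tending to one.

### E.1 Proof of Theorem 3.6

Use rule (I). By Lemma B.1, scaling and dominated convergence, $\mathbb EY\to\beta_\lambda/\sqrt{t_0}$ as $\Gamma\to\infty$. Choose $t_0$ close to $1$ and $\Gamma\ge\lambda^2$ large, so that $\mathbb EY\ge\beta_\lambda-\eta$.

If $\tau<\Gamma$, then $0\le Y\le B^*$. Otherwise $|Y|\le B^*+1$. Hence $\|Y\|_{L^2}\le3$, and Lemma E.1 gives the theorem with $c(\lambda,\eta)=1/(3\Gamma)$. ∎

### E.2 Proof of Corollary 3.7

Take states $\{-1,+1\}$, initial state $+1$, and reward $r_h(s,a)=s$. There are two actions with identical transitions,

$$P_h(s\mid s,a)=\tfrac12\big(1+\sqrt{1-1/h}\big).$$

Let $\pi$ always play the first action. From step $2$ onward the state is uniform under every policy, so Assumption 3.5 holds with $\kappa=1/2$.

We have $\mathbb E[s_{h+1}\mid s_h]=\sqrt{(h-1)/h}\,s_h$ and $\mathrm{Var}[s_{h+1}\mid s_h]=1/h$. Therefore

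$$V_{h+1}(s)=s\sqrt h\sum_{i=h}^{H-1}i^{-1/2},\qquad\sqrt{\mathbb V_{h,s,a}}=\sum_{i=h}^{H-1}i^{-1/2}.$$

It follows that $\|w\|_1=\sum_{i=1}^{H-1}\sqrt i\sim\frac23H^{3/2}$, which by (2) is the largest possible value. Since $\|w\|_2\le H$, Theorem 3.6 with $\lambda=0$ proves (a).

For (b), use rule (II) with

$$t_0=2,\qquad\Gamma=\frac1{12\bar d_m},\qquad x=(1-\tfrac\eta2)\sqrt{\log(1/\bar d_m)},\qquad\lambda=(1-\eta)\sqrt{\log(1/\bar d_m)}.$$

Then $\mathbb E[B_\tau/\tau]=\sqrt2\,\varphi(x)(\frac12-\frac1\Gamma)$. Using $1-\Phi(x)\le\varphi(x)/x$,

$$\mathbb EY\ge\frac{\varphi(x)}{\sqrt2}\Big(1-\frac2\Gamma-\frac\lambda x\Big)-\frac\lambda{\sqrt\Gamma}.$$

As $\bar d_m\to0$, the first term has order $\bar d_m^{\,(1-\eta/2)^2/2}$ and the second has order $\sqrt{\bar d_m\log(1/\bar d_m)}$. So $\mathbb EY>0$ for small $\bar d_m$. For large $H$ we then have $\|w\|_1\mathbb EY\ge3\|w\|_2\|Y\|_{L^2}$, and Lemma E.1 proves (b). ∎
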